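\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sinf}{S_{\infty}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3.2mu\sqcup}}
\newcommand{\mc}{\mathbin{\tilde{\circ}}}
\newcommand{\wf}{\mathbin{\hat{\circ}}}
\newcommand{\fb}{\mathbin{\hat{@}}}

\begin{document}

\title[Global Convergence under Static Feedback]{Global Convergence of Single-Input Chen-Fliess Series under Additive Static Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additive static output feedback is known to preserve local convergence of Chen-Fliess series, and an example shows that it can destroy global convergence. This paper studies when it does so for single-input plants and entire feedback laws. First, let the plant be a globally convergent finite Volterra series, and assume that it has one output or that the law is polynomial. The closed-loop series is shown to converge globally if and only if the cascade of the plant and the law is affine in the input. Next, let the plant be any nonzero locally convergent single-output series with zero natural response, and let the law be nonaffine. Then the closed-loop radius of convergence is finite for all output gains $\mu$ outside a set of capacity zero. It has exact order $\mu^{-1/k}$ as $\mu\to+\infty$ outside a set of finite logarithmic measure, where $k$ is the order of the plant series. Finally, when the feedback gain is treated as a second input, the affine criterion is proved for every globally convergent single-input plant and every entire law.
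\end{abstract}

\maketitle

\section{Introduction}

Let $F_c$ be a plant given by a Chen-Fliess series \cite{Fliess}, and close the loop through a memoryless map $f_d$, so that the plant input is $u=v+f_d(y)$. Venkatesh and Gray \cite{VG} computed the closed-loop generating series, the \emph{Wiener-Fliess feedback product} $c\fb d$. They proved that it has a positive radius of convergence whenever $c$ and $d$ do. They also showed, by an example from \cite{TG}, that this radius can be finite when $c$ and $d$ converge globally. Sharp radii are known for dynamic feedback \cite{TG} and for additive networks \cite{GDE}, and the output feedback group of locally convergent series is an analytic Lie group \cite{GPS}.

These radii are worst-case values over all series with given growth constants. For a particular loop they give a lower bound, and they do not decide whether its radius is finite. To decide this one must rule out cancellation among the closed-loop coefficients. The aim here is to do so for single-input plants and entire laws, and thereby to replace the counterexample in \cite{VG} by criteria.

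Call the loop \emph{affine} if $u\mapsto f_d(F_c[u])$ is affine. The main result, Theorem~\ref{th:main}, concerns globally convergent plants with finitely many Volterra kernels, when there is one output or $f_d$ is a polynomial. It states that $c\fb d$ converges globally exactly when the loop is affine. Every other loop in this class attains the factorial growth allowed by the theorem of \cite{VG}. Two further results allow infinitely many kernels. Theorem~\ref{th:gain} applies, in particular, to every nonzero locally convergent single-output plant with zero natural response under a nonaffine law. It shows that the radius is finite for all gains outside a polar set and finds its order for most large gains. Theorem~\ref{th:varying} treats the gain as a second input and proves the affine criterion for all globally convergent plants. No state space realization or sign condition is assumed.

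The closest earlier results concern scalar differential equations. Rellich \cite{Rellich} showed that $w'=f(w)$ has no nonconstant entire solution when $f$ is entire and not affine. Sobolevskii showed that a nonlinear polynomial equation $w^{(n)}=P(t,w,\ldots,w^{(n-1)})$ has solutions with movable singularities (\cite{Sob04,Sob06}; see \cite[Section 2]{Sob14}). These correspond to plants that are chains of integrators, whereas a finite Volterra plant need not satisfy any differential equation of finite order. The methods below borrow from the same subject. The coefficients of a linear differential equation grow much more slowly than its general solution, by Nevanlinna's lemma on the logarithmic derivative \cite{Hayman,Laine}. Lemma~\ref{le:resolvent} is a version of this principle for Volterra kernels. It is combined with Borel's growth lemma and an estimate for composite functions in the manner of P\'olya \cite{Hayman}. The rescaling in Section~\ref{se:gain} is Painlev\'e's small parameter method, used together with Hartogs' idea of treating the radius of convergence by subharmonic functions.

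Section~\ref{se:prelim} fixes the notation and evaluates series along complex paths. Section~\ref{se:kernel} proves the estimate for Volterra kernels. Finite Volterra plants are treated in Section~\ref{se:main}, constant gains in Section~\ref{se:gain}, and time-varying gains in Section~\ref{se:varying}. The last section lists the cases that remain open.

\section{Preliminaries}\label{se:prelim}

Let $X=\{x_0,\ldots,x_m\}$ be an alphabet and $X^*$ its set of words. Unless stated otherwise, $m=1$. A word $\eta$ has length $|\eta|$ and contains $|\eta|_{x_1}$ copies of $x_1$. Series $e=\sum_\eta(e,\eta)\eta$ may have complex coefficients. A series is \emph{proper} if $(e,\emptyset)=0$, and its \emph{order} is the least length of a word in its support. Its \emph{natural part} is $e_N=\sum_k(e,x_0^k)x_0^k$. The left shift is defined by $(\eta^{-1}e,\nu)=(e,\eta\nu)$. The shuffle product $\sh$ has no zero divisors \cite{Reutenauer}.

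The \emph{Volterra degree} $\deg e$ is the supremum of $|\eta|_{x_1}$ over the support of $e$, with $\deg 0=0$. Thus $F_e$ is a finite Volterra series if $\deg e<\infty$, is affine in the input if $\deg e\le1$, and is independent of the input if $\deg e=0$.

Put
\[
|e|_n=\max_{|\eta|=n}|(e,\eta)|,\qquad N_e(R)=\sum_{n\ge0}|e|_n\frac{R^n}{n!},
\]
where the maximum also runs over the components of a vector series. The \emph{radius of convergence} $\rho(e)$ will mean that of the power series $N_e$. The series is \emph{locally convergent} if $\rho(e)>0$. It will be called \emph{globally convergent} if $\rho(e)=\infty$. These series form the space $\Sinf$ of \cite[Section 2.3]{VG} and \cite{WA}, which contains every series of Gevrey order less than one. The space of series with $\ell$ such components is $\Sinf^\ell$. Coefficientwise in $R$,
\begin{equation}\label{eq:major}
N_{a\sh b}\le N_aN_b,\qquad N_{x_ie}(R)=\int_0^RN_e(s)\,ds.
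\end{equation}

\subsection{Fliess Operators along Complex Paths}

A \emph{path} is a Lipschitz map $\gamma=(\gamma_0,\ldots,\gamma_m):[0,1]\to\C^{m+1}$ with $\gamma(0)=0$. Let $L_i(\gamma)$ be the length of $\gamma_i$, and put $L=\sum_iL_i$. The initial piece of $\gamma$ on $[0,\tau]$ is $\gamma|_\tau$. The path $\gamma*\beta$ is $\gamma$ followed by a translate of $\beta$. The straight segment with increment $z\in\C$ in the $i$-th coordinate is $[z]_i$.

Define $E_\emptyset=1$ and $E_{x_i\eta}(\gamma)=\int_0^1E_\eta(\gamma|_\tau)\,d\gamma_i(\tau)$. Then $\sum_{|\eta|=n}|E_\eta(\gamma)|\le L(\gamma)^n/n!$. Hence, for $e\in\Sinf$, the sum
\[
e(\gamma)=\sum_\eta(e,\eta)E_\eta(\gamma)
\]
satisfies $|e(\gamma)|\le N_e(L(\gamma))$, and $z\mapsto e(z\gamma)$ is entire. On the path traced by $(t,\int_0^tu)$ it equals $F_e[u](t)$. The usual rules hold:
\begin{equation}\label{eq:rules}
(a\sh b)(\gamma)=a(\gamma)b(\gamma),\qquad (x_ie)(\gamma)=\int_0^1e(\gamma|_\tau)\,d\gamma_i(\tau).
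\end{equation}

The series $e$ \emph{restarted after} $\gamma$ is defined by $(e^\gamma,\eta)=(\eta^{-1}e)(\gamma)$. It lies in $\Sinf$ because $N_{e^\gamma}(R)\le N_e(R+L(\gamma))$. Restarting commutes with left shifts, and Chen's identity \cite{Chen} gives $e(\gamma*\beta)=e^\gamma(\beta)$. For $\eta=x_{i_1}\cdots x_{i_k}$ it follows that
\begin{equation}\label{eq:deriv}
(\eta^{-1}e)(\gamma)=\partial_{z_1}\cdots\partial_{z_k}\,
e\big(\gamma*[z_k]_{i_k}*\cdots*[z_1]_{i_1}\big)\Big|_{z=0}.
\end{equation}
So a series in $\Sinf$ is determined by its values on paths. Cauchy's estimate on a polydisc of radius $r/k$ gives
\begin{equation}\label{eq:cauchy}
|(\eta^{-1}e)(\gamma)|\le (k/r)^k\sup_{L(\beta)\le r}|e(\gamma*\beta)|,\qquad k=|\eta|\ge 1,\ r>0.
\end{equation}

\subsection{Static Feedback}

The \emph{mixed composition product} of \cite{GL} describes the map $v\mapsto F_c[v+F_h[v]]$. It is
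\[
c\mc h_\delta=\sum_\eta(c,\eta)\phi_h(\eta)(1),
\]
where $\phi_h$ takes catenation to composition and
\begin{equation}\label{eq:phi}
\phi_h(x_0)(e)=x_0e,\qquad \phi_h(x_1)(e)=x_1e+x_0(h\sh e).
\end{equation}
A series $d$ in $\ell$ commuting letters defines a map $f_d(z)=\sum_\alpha d_\alpha z^\alpha$. Call $d$ \emph{entire} if this sum converges on all of $\C^\ell$. Polynomials and the globally convergent commutative series of \cite{VG} are entire. The cascade $f_d\circ F_c$ is generated by the \emph{Wiener-Fliess composition product}
\[
d\wf c=\sum_\alpha d_\alpha\,c_1^{\sh\alpha_1}\sh\cdots\sh c_\ell^{\sh\alpha_\ell}.
\]

\begin{theorem}[{\cite[Theorems 3.5, 5.1, 5.2 and 8.3]{VG}}]\label{th:VG}
Let $c$ be proper. Then $d\wf(c\mc h_\delta)=(d\wf c)\mc h_\delta$ for every $h$. The equation $y=c\mc(d\wf y)_\delta$ has a unique proper solution $y=c\fb d$, which generates the closed-loop system. It is locally convergent if $c$ is locally convergent and $f_d$ converges near $0$.
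\end{theorem}

Solving the equation by induction on word length shows that each coefficient of $c\fb d$ is a polynomial, with nonnegative coefficients, in the coefficients of $c$ and $d$. Therefore $c\fb d$ is dominated by the feedback product of the series of absolute values, and the theorem holds over $\C$. If $d$ is entire, then $c$ need not be proper: subtract $(c,\emptyset)$ from $c$ and $y$, and expand $f_d$ about that point.

Call $p=d\wf c$ the \emph{loop series}. The output $y=c\fb d$ and the feedback signal $h=d\wf y$ satisfy
\begin{equation}\label{eq:loop}
y=c\mc h_\delta,\qquad h=p\mc h_\delta.
\end{equation}
The second equation determines $h$ from $p$. The next lemma records how the two compositions act on $\Sinf$; compare \cite[Section 7]{VG} and \cite{WA}.

\begin{lemma}\label{le:closure}
Let $c\in\Sinf^\ell$ and $h\in\Sinf$, and let $d$ be entire. Define
\[
(\Psi_h\gamma)(\tau)=\Big(\gamma_0(\tau),\ \gamma_1(\tau)+\int_0^\tau h(\gamma|_s)\,d\gamma_0(s)\Big).
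\]
Then $d\wf c$ and $c\mc h_\delta$ are globally convergent, and
\begin{align*}
(d\wf c)(\gamma)&=f_d(c(\gamma)), & (c\mc h_\delta)(\gamma)&=c(\Psi_h\gamma),\\
(d\wf c)^\gamma&=d\wf c^\gamma, & (c\mc h_\delta)^\gamma&=c^{\Psi_h\gamma}\mc(h^\gamma)_\delta.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:major}, $N_{d\wf c}(R)\le\sum_\alpha|d_\alpha|N_c(R)^{|\alpha|}<\infty$. Put $A(R)=\int_0^R(1+N_h)$. Induction on $|\eta|$, using \eqref{eq:major} and \eqref{eq:rules}, gives
\[
N_{\phi_h(\eta)(1)}(R)\le \frac{A(R)^{|\eta|}}{|\eta|!},\qquad
\phi_h(\eta)(1)(\gamma)=E_\eta(\Psi_h\gamma).
\]
Hence $N_{c\mc h_\delta}(R)\le N_c(2A(R))<\infty$. These bounds justify termwise evaluation, which proves the first row of identities. The second row follows from the first and from $\Psi_h(\gamma*\beta)=\Psi_h\gamma*\Psi_{h^\gamma}\beta$.
\end{proof}

In particular, if $c\in\Sinf^\ell$ and $d$ is entire, then the series in \eqref{eq:loop} satisfy
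\begin{equation}\label{eq:equiv}
y\in\Sinf^\ell\iff h\in\Sinf.
\end{equation}

\section{Volterra Kernels and Their Resolvents}\label{se:kernel}

The \emph{first Volterra kernel} of $e\in\Sinf$ is the entire function
\begin{equation}\label{eq:kernel}
K_e(t,s)=\sum_{i,j\ge0}(e,x_0^ix_1x_0^j)\frac{(t-s)^is^j}{i!\,j!}
=\partial_z\,e\big([s]_0*[z]_1*[t-s]_0\big)\Big|_{z=0}.
\end{equation}
Kernels are composed by $(K\star H)(t,s)=\int_s^tK(t,\tau)H(\tau,s)\,d\tau$.

\begin{lemma}\label{le:chain}
If $b,g\in\Sinf$ and $g_N=0$, then $K_{b\mc g_\delta}=K_b+K_b\star K_g$.
\end{lemma}

\begin{proof}
The map $e\mapsto e\mc g_\delta$ fixes each $x_0^k$. Since $g_N=0$, it never lowers the number of letters $x_1$. So only the words $x_0^ix_1x_0^j$ of $b$ contribute, and such a word is sent to itself plus $x_0^{i+1}(g\sh x_0^j)$. By \eqref{eq:kernel}, shuffling with $x_0^j$ multiplies a kernel by $t^j/j!$, and $K_{x_0e}(t,s)=\int_s^tK_e(\tau,s)\,d\tau$. The additional term therefore has kernel
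\[
\int_s^t\frac{(t-\tau)^i\tau^j}{i!\,j!}K_g(\tau,s)\,d\tau.
\]
Multiply by $(b,x_0^ix_1x_0^j)$ and sum over $i$ and $j$.
\end{proof}

The following estimate is the key to the main theorem. If a scalar kernel and its resolvent are both bounded by $A$, then derivatives of a fixed order are bounded by an arbitrarily small power of $A$.

\begin{lemma}\label{le:resolvent}
For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $0<r\le1\le A$. Let $K$ and $H$ be entire, bounded by $A$ for $|t|,|s|\le r$, and related by $H=K+K\star H$. Then
\[
|\partial_t^iH(0,0)|\le i!\,(C_\epsilon A^\epsilon/r)^{i+1},\qquad i\ge0.
\]
\end{lemma}

\begin{proof}
Replacing $K(t,s)$ by $rK(rt,rs)$, and $H$ likewise, reduces the claim to $r=1$. For $k\ge1$ let $K_k$ and $H_k$ be the homogeneous parts of degree $k-1$. They satisfy
\begin{equation}\label{eq:graded}
H_k=K_k+\sum_{j=1}^{k-1}K_j\star H_{k-j}.
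\end{equation}
Let $a_k$ be the larger of their maximum moduli on the closed unit bidisc. Cauchy's estimate gives $a_k\le A$, so $\lambda=\sup_ka_k^{1/k}$ is finite. Since $\partial_t^iH(0,0)=i!\,H_{i+1}(1,0)$, it suffices to prove $\lambda\le C_\epsilon A^\epsilon$.

Suppose there is a sequence of triples $(K,H,A)$ along which $\lambda/A^\epsilon\to\infty$. Fix an integer $J\ge1/\epsilon$. For $k>J$ one has $a_k^{1/k}\le A^\epsilon$. Thus $a_k/\lambda^k\to0$ for these $k$, and eventually $\max_{k\le J}a_k/\lambda^k=1$. The polynomials $\lambda^{-k}K_k$ and $\lambda^{-k}H_k$ still satisfy \eqref{eq:graded}, and they converge along a subsequence. Summing their limits gives polynomials $K'$ and $H'$, not both zero, with
\[
H'-K'=K'\star H'.
\]
If one were zero, so would be the other. Let $P$ and $Q$ be their nonzero homogeneous parts of highest degree. The part of the right side of total degree $\deg P+\deg Q+1$ is $P\star Q$, and the left side has no such part. Hence $P\star Q=0$.

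Write $P=(t-s)^iP_0$ and $Q=(t-s)^jQ_0$, where $P_0(t,t)$ and $Q_0(t,t)$ are nonzero polynomials. The substitution $\tau=s+\theta(t-s)$ gives
\[
\lim_{s\to t}\frac{(P\star Q)(t,s)}{(t-s)^{i+j+1}}=\frac{i!\,j!}{(i+j+1)!}P_0(t,t)Q_0(t,t)\not\equiv0,
\]
a contradiction.
\end{proof}

\section{Global Convergence for Finite Volterra Plants}\label{se:main}

This section proves the main theorem. Sufficiency is the usual Gronwall argument for a linear Volterra equation.

\begin{lemma}\label{le:affine}
If $p\in\Sinf$, $\deg p\le1$ and $h=p\mc h_\delta$, then $h\in\Sinf$.
\end{lemma}

\begin{proof}
The equation reads $h=p+\sum_{i,j}(p,x_0^ix_1x_0^j)\,x_0^{i+1}(h\sh x_0^j)$. By \eqref{eq:major}, coefficientwise in $R$,
\begin{align*}
N_h(R)&\le N_p(R)+\sum_{i,j}|p|_{i+j+1}\int_0^R\frac{(R-s)^is^j}{i!\,j!}N_h(s)\,ds\\
&=N_p(R)+N_p'(R)\int_0^RN_h(s)\,ds.
\end{align*}
Each partial sum of $N_h$ satisfies this inequality numerically for $R\ge0$. Gronwall's inequality bounds all of them by $N_p(R)\exp(RN_p'(R))$.
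\end{proof}

For necessity, suppose that the feedback signal is globally convergent and has size $M$ on a large set of paths. The kernels of the linearized open and closed loops are then bounded by a power of $M$. Lemma~\ref{le:resolvent} forces their Taylor coefficients to be at most $M^{o(1)}$. In a nonaffine loop this bounds the feedback signal itself by $M^{o(1)}$, which is impossible.

\begin{lemma}\label{le:core}
Let $c\in\Sinf$ have Volterra degree $n$ with $1\le n<\infty$. Let $f=f_d$ be an entire function of one variable, and assume one of the following:
\begin{enumerate}
\item[(i)] $f$ is not a polynomial;
\item[(ii)] $f(z)=z$ and $n\ge2$.
\end{enumerate}
Then $c\fb d\notin\Sinf$.
\end{lemma}

\begin{proof}
Suppose $y=c\fb d\in\Sinf$. Then $h=d\wf y\in\Sinf$. Write $\Psi=\Psi_h$.

\smallskip\noindent\emph{Step 1: an affine coefficient of the plant.}
Let $\xi$ be a shortest word with $|\xi|_{x_1}=n$ and $\xi^{-1}c\ne0$. By minimality it ends in $x_1$, say $\xi=\zeta x_1$. The series $\xi^{-1}c$ has degree zero. Its value on a path is therefore $a(t)$, where $t=\gamma_0(1)$ and $a\not\equiv0$ is entire.

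One may assume $a(0)\ne0$. Indeed, take $\gamma=[t_0]_0$ with $a(t_0)\ne0$, and replace $(c,y,h)$ by $(c^{\Psi\gamma},y^\gamma,h^\gamma)$. The feedback equations persist by Lemma~\ref{le:closure}. Restarting commutes with left shifts, so shifts that vanish still vanish and $a(t)$ becomes $a(t_0+t)$. Thus $n$ and the minimality of $\xi$ are unchanged. Now fix $0<T\le1$ so that $a$ has no zero in $|t|\le2T$.

The series $q=\zeta^{-1}c$ has degree one, and $K_q(t,t)=a(t)$. For a path $\beta$ with $t=\beta_0(1)$, integration by parts gives
\begin{align*}
q(\beta)&=q([t]_0)+\int_0^1K_q(t,\beta_0(\tau))\,d\beta_1(\tau)\\
&=q([t]_0)+a(t)\beta_1(1)-\int_0^1(\partial_sK_q)(t,\beta_0(\tau))\,\beta_1(\tau)\,d\beta_0(\tau).
\end{align*}
Apply this to every initial piece of $\beta$ and use Gronwall's inequality. There results a constant $C_0$ such that
\begin{equation}\label{eq:invert}
|\beta_1(1)|\le C_0\Big(1+\max_\tau|q(\beta|_\tau)|\Big)\qquad\text{whenever }L_0(\beta)\le2T.
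\end{equation}

\smallskip\noindent\emph{Step 2: a set of paths on which growth is regular.}
Let $R\ge8$. For $1\le\theta\le2$ put
\[
B(\theta)=\{\gamma: L_0(\gamma)\le\theta T,\ L_1(\gamma)\le\theta R\},\qquad
M(\theta)=R+\sup_{B(\theta)}|h|.
\]
There is a $\theta$ such that, with $\Delta=1/\log M(\theta)$,
\[
\theta+\Delta\le2,\qquad M(\theta+\Delta)\le M(\theta)^2.
\]
To see this, put $\theta_0=1$ and $\theta_{k+1}=\theta_k+1/\log M(\theta_k)$. If the second inequality fails at $\theta_0,\ldots,\theta_{k-1}$, then $\log M(\theta_j)\ge2^{j+1}$ for $j\le k$, and so $\theta_{k+1}<2$. It cannot fail forever, because $M(2)<\infty$.

Choose such a $\theta$ for each $R$. Put $M=M(\theta)$ and $B_j=B(\theta+j\Delta/4)$ for $0\le j\le4$. Then
\begin{equation}\label{eq:M}
M=R+\sup_{B_0}|h|,\qquad |h|<M^2\ \text{on }B_4,\qquad 1/\Delta=\log M.
\end{equation}
All asymptotic statements below refer to $R\to\infty$, so that $M\to\infty$. A fixed function on paths is called \emph{small on} $B_j$ if its maximum modulus there is $O(M^\epsilon)$ for every $\epsilon>0$. A polynomial in small functions is small. By \eqref{eq:cauchy} with $r=T\Delta/4$,
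\begin{equation}\label{eq:small}
e\in\Sinf\text{ small on }B_{j+1}\ \Longrightarrow\ \eta^{-1}e\text{ small on }B_j\text{ for each }\eta.
\end{equation}

\smallskip\noindent\emph{Step 3: the static map.}
The claim is that, for large $R$,
\begin{equation}\label{eq:fprime}
|f'(y(\gamma))|\le M^3\quad\text{for }\gamma\in B_3,
\end{equation}
and that $y$ is small on $B_3$ in case (i). Only case (i) needs proof.

Let $y_0=(y,\emptyset)$, and let $U$ be the component of $\{|f|<M^2\}$ containing $y_0$. It is simply connected by the maximum principle, and it is not $\C$ by Liouville's theorem. Let $r_0$ be the distance from $y_0$ to $\partial U$. For large $R$ one has $r_0\ge1$. Cauchy's estimate gives $|f^{(k)}(y_0)|r_0^k/k!\le M^2$ for all $k$. Infinitely many of these derivatives are nonzero, so $r_0=M^{o(1)}$.

Let $\varphi$ map the unit disc conformally onto $U$ with $\varphi(0)=y_0$. Then $r_0\le|\varphi'(0)|\le4r_0$. If $\gamma\in B_3$ and $|z|\le(1-\Delta/8)^{-1}$, then $z\gamma\in B_4$. Since $f(y(z\gamma))=h(z\gamma)$, the function $z\mapsto y(z\gamma)$ maps this disc into $U$. By the Schwarz lemma, $y(\gamma)=\varphi(\omega)$ with $|\omega|\le1-\Delta/8$. Koebe's growth and distortion theorems \cite[Chapter 2]{Duren} and Cauchy's estimate give
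\[
|\varphi(\omega)-y_0|\le\frac{4r_0}{(1-|\omega|)^2},\qquad
|\varphi'(\omega)|\ge\frac{r_0(1-|\omega|)}{8},\qquad
|(f\circ\varphi)'(\omega)|\le\frac{M^2}{1-|\omega|}.
\]
The first bound shows that $y$ is small on $B_3$. The other two give $|f'(y(\gamma))|\le512M^2\log^2M$, which implies \eqref{eq:fprime}.

\smallskip\noindent\emph{Step 4: linearization.}
For a path $\gamma$ define three series, all depending on $\gamma$:
\[
\sigma=(h^\gamma)_N,\qquad g=h^\gamma-\sigma,\qquad b=c^{\Psi\gamma}\mc\sigma_\delta.
\]
The value of $\sigma$ on a path depends only on its final time, so $\Psi_\sigma\Psi_g=\Psi_{\sigma+g}$. Lemma~\ref{le:closure} then gives
\begin{equation}\label{eq:factor}
y^\gamma=b\mc g_\delta.
\end{equation}
Put $\alpha(t)=f'(y(\gamma*[t]_0))$, $H=K_g=K_{h^\gamma}$ and $K(t,s)=\alpha(t)K_b(t,s)$. By \eqref{eq:kernel} and the chain rule, $H(t,s)=\alpha(t)K_{y^\gamma}(t,s)$. Lemma~\ref{le:chain} applied to \eqref{eq:factor} yields
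\[
H=K+K\star H.
\]

Let $\gamma\in B_2$ and $r=T\Delta/12$. For $|t|,|s|,|z|\le r$, the path $\beta=[s]_0*[z]_1*[t-s]_0$ satisfies $\gamma*\beta\in B_3$, and also $\gamma*[t]_0\in B_3$. Hence $|H|\le M^2/r$ and $|\alpha|\le M^3$.

To bound $K_b$, note that $b(\beta)=c(\beta')$ with $\beta'=\Psi\gamma*\Psi_\sigma\beta$. Both $h$ along $\gamma$ and $\sigma$ along $\beta$ are bounded by $M^2$. Thus $L_0(\beta')\le2$ and $L_1(\beta')\le2R+2M^2\le4M^2$. Dividing the second component of $\beta'$ by $4M^2$ gives a path with $L\le3$. Since $\deg c=n$, it follows that
\[
|c(\beta')|\le(4M^2)^nN_c(3),\qquad |K_b|\le(4M^2)^nN_c(3)/r.
\]
For large $R$, therefore, $K$ and $H$ are bounded by $M^{2n+4}$ on $|t|,|s|\le r$, uniformly in $\gamma\in B_2$.

Now $\partial_t^iH(0,0)=((x_0^ix_1)^{-1}h)(\gamma)$. By Lemma~\ref{le:resolvent}, with $\epsilon$ arbitrary, $(x_0^ix_1)^{-1}h$ is small on $B_2$ for each $i$. Every word containing $x_1$ has a prefix $x_0^ix_1$. So \eqref{eq:small} shows that each coefficient of $g$, as a function of $\gamma$, is small on $B_1$.

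\smallskip\noindent\emph{Step 5: recovery of the plant input.}
The coefficient $(y^\gamma,\eta)$ is small on $B_1$ for every $\eta$ in case (i), by Step 3 and \eqref{eq:small}. In case (ii), $y=h$, so the same holds for every $\eta$ containing $x_1$.

Let $\nu$ contain $x_1$. Since $g_N=0$, the series $\nu\mc g_\delta-\nu$ is supported on words that are longer than $\nu$ and contain $x_1$. Its coefficients are fixed polynomials in those of $g$. Thus \eqref{eq:factor} gives $(b,x_0^k)=(y^\gamma,x_0^k)$ and, for $\eta$ containing $x_1$,
\[
(b,\eta)=(y^\gamma,\eta)-\sum_{|\nu|<|\eta|,\ |\nu|_{x_1}\ge1}(b,\nu)\,(\nu\mc g_\delta,\eta).
\]
By induction, $(b,\eta)$ is small on $B_1$ for every $\eta$ containing $x_1$, and for every $\eta$ in case (i). As $|\zeta|_{x_1}=n-1$, the coefficient $(b,\zeta)$ is small on $B_1$ in both cases.

Next compute $(b,\zeta)$ from the definition of $b$. For any word $\nu$, the series $\nu\mc\sigma_\delta-\nu$ is supported on words that are at least as long as $\nu$ and have fewer letters $x_1$. A word $\nu\ne\zeta$ can therefore contribute only if $|\nu|_{x_1}\ge n$ and $|\nu|\le|\zeta|<|\xi|$. For such a word $\nu^{-1}c=0$. Hence
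\[
(b,\zeta)=(c^{\Psi\gamma},\zeta)=q(\Psi\gamma).
\]
The set $B_1$ is closed under taking initial pieces, and $(\Psi\gamma)|_\tau=\Psi(\gamma|_\tau)$. By \eqref{eq:invert}, the endpoint of the second component of $\Psi\gamma$ is small on $B_1$. This endpoint is the value at $\gamma$ of the series
\[
w=x_1+x_0h.
\]
Taking $\gamma=[R]_1$ gives $R\le M^{o(1)}$. By \eqref{eq:small}, $h=x_0^{-1}w$ is small on $B_0$. Then \eqref{eq:M} gives $M\le M^{o(1)}$, a contradiction.
\end{proof}

The main result now follows.

\begin{theorem}\label{th:main}
Let $X=\{x_0,x_1\}$, and let $c\in\Sinf^\ell$ have finite Volterra degree. Assume that $d$ is a polynomial, or that $\ell=1$ and $d$ is entire. Then
\[
c\fb d\in\Sinf^\ell\iff\deg(d\wf c)\le1.
\]
If this condition fails, then $0<\rho(c\fb d)<\infty$. For $\ell=1$ the condition holds exactly in the following cases:
\begin{enumerate}
\item $f_d$ is constant;
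\item $\deg c=0$;
\item $f_d$ is affine and $\deg c=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=d\wf c$. If $\deg p\le1$, apply Lemma~\ref{le:affine} and \eqref{eq:equiv}.

Conversely, suppose $c\fb d\in\Sinf^\ell$, so that $h\in\Sinf$. If $d$ is a polynomial, then $p\in\Sinf$ has finite degree. By \eqref{eq:loop}, $h$ is the feedback product of $p$ with the identity map. Lemma~\ref{le:core}(ii) gives $\deg p\le1$. If $\ell=1$ and $d$ is not a polynomial, Lemma~\ref{le:core}(i) gives $\deg c=0$, and hence $\deg p=0$. Positivity of the radius is Theorem~\ref{th:VG}.

Let $\ell=1$. Each listed case gives $\deg p\le1$. If $d$ is not a polynomial, the argument above shows that $\deg p\le1$ forces $\deg c=0$. If $f_d$ is a polynomial of degree $k\ge1$, then $\deg p=k\deg c$, since the shuffle product has no zero divisors. This proves the list.
\end{proof}

The theorem extends to Wiener-Fliess plants, whose Volterra degree is usually infinite.

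\begin{corollary}\label{co:wiener}
Let $c=d'\wf c'$, where $c'\in\Sinf$ and $1\le\deg c'<\infty$. Let $f_d$ and $f_{d'}$ be nonconstant entire functions of one variable. Then $c\fb d\in\Sinf$ if and only if $\deg c'=1$ and both functions are affine.
\end{corollary}

\begin{proof}
By \eqref{eq:loop} and \eqref{eq:equiv}, global convergence depends only on the loop series. Here it is also the loop series of the plant $c'$ with the nonconstant law $f_d\circ f_{d'}$, so Theorem~\ref{th:main} applies. If this law is affine, then $f_{d'}$ is injective and hence affine, and so is $f_d$.
\end{proof}

\begin{example}
The counterexample in \cite[Section 8]{VG} is $c=\sum_kx_1^k$ under unity feedback. This plant is the exponential function composed with $x_1$. By Corollary~\ref{co:wiener}, every nonconstant entire law destroys its global convergence.
\end{example}

\begin{example}
The plant $c=x_0x_1$ and the law $f_d=-\sin$ give the pendulum $\ddot y=v-\sin y$. Its real solutions exist for all time, yet $\rho(c\fb d)<\infty$. So a finite radius cannot always be detected by a real escape time.
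\end{example}

\begin{example}\label{ex:mimo}
The single-input hypothesis is needed. With two inputs, take $c=(x_1,x_2)$ and $f_d(z)=(0,z_1^2)$. The loop is not affine, but $c\fb d=(x_1,\,x_2+2x_0x_1^2)$ is a polynomial.
\end{example}

\section{Radius of Convergence under Constant Gain}\label{se:gain}

In this section the plant is only locally convergent and may have infinite Volterra degree. Its output is multiplied by a constant gain $\mu$.

The following facts from potential theory are used \cite[Sections 3.4, 3.5, 5.3 and 5.4]{Ransford}. A set is \emph{polar} if it has logarithmic capacity zero. A Borel polar set has Hausdorff dimension zero, so it meets the real line in a null set.
\begin{enumerate}
\item[(P1)] Let $u_n$ be subharmonic on $\C$ and locally uniformly bounded above, and put $u=\limsup_nu_n$. The upper semicontinuous regularization $u^*\ge u$ is subharmonic, and it equals $u$ outside a polar set. The constant $-\infty$ counts as subharmonic here. If $u^*\not\equiv-\infty$, then $\{u^*=-\infty\}$ is polar.
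\item[(P2)] If $u^*$ is subharmonic and $u^*(0)>-\infty$, the open set $G=\{u^*<u^*(0)-1\}$ is thin at $0$. Wiener's criterion then gives $\sum_jj/\log(2/\operatorname{cap}G_j)<\infty$, where $G_j=G\cap\{2^{-j}<|z|\le2^{1-j}\}$.
\item[(P3)] The Lebesgue measure of a bounded Borel subset of $\mathbb R$ is at most four times its capacity.
\end{enumerate}

\begin{theorem}\label{th:gain}
Let $c\ne0$ be a proper, locally convergent scalar series over $\{x_0,x_1\}$. Let $k$ be its order, put $P=\sum_{|\eta|=k}(c,\eta)\eta$, and assume $\deg P\ge1$. (This is automatic if $c_N=0$.) Let $f_d$ be entire and nonconstant, and assume that $f_d$ is not affine or that $\deg P\ge2$. Put $\rho_\mu=\rho((\mu c)\fb d)$. Then:
\begin{enumerate}
\item The set $\{\mu\in\C:\rho_\mu=\infty\}$ is polar.
\item There are constants $0<C_1\le C_2<\infty$ and a set $Z\subset[1,\infty)$ with $\int_Zd\mu/\mu<\infty$ such that
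\[
C_1\mu^{-1/k}\le\rho_\mu\le C_2\mu^{-1/k},\qquad\mu\in[1,\infty)\setminus Z.
\]
The lower bound holds for all $\mu\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $z\in\C$ define the linear map $D_z$ by $D_z\eta=z^{|\eta|}\eta$. It preserves the shuffle product, and \eqref{eq:phi} gives $D_z(c\mc h_\delta)=(D_zc)\mc(D_zh)_\delta$. Put
\[
c_z=\sum_{|\eta|\ge k}z^{|\eta|-k}(c,\eta)\eta,\qquad y_z=c_z\fb d.
\]
Then $c_0=P$. For $z\ne0$, uniqueness in Theorem~\ref{th:VG} gives $y_z=D_z((z^{-k}c)\fb d)$, and therefore
\begin{equation}\label{eq:scale}
\rho_\mu=|z|\,\rho(y_z),\qquad\mu=z^{-k}.
\end{equation}

The coefficients of $y_z$ are polynomials in $z$. Hence the functions
\[
u_n(z)=\frac1n\log\frac{|y_z|_n}{n!}
\]
are subharmonic. For $|z|\le S$, the series $y_z$ is dominated by the feedback product of the absolute values of $c_S$ and $d$, which is locally convergent by Theorem~\ref{th:VG}. So the $u_n$ are locally uniformly bounded above. Their upper limit is $u(z)=-\log\rho(y_z)$. Taking $S=1$ and using \eqref{eq:scale} proves the lower bound in (2).

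Theorem~\ref{th:main} applies to the polynomial $P$ and gives $\rho(y_0)<\infty$. Thus $u^*(0)\ge u(0)>-\infty$. By (P1), the set $\{u=-\infty\}$ is polar. Its image under the locally conformal map $z\mapsto z^{-k}$ is polar as well. Adding the point $\mu=0$ proves (1).

By (P2), $\operatorname{cap}G_j\le4^{-j}$ for all large $j$. By (P3), it follows that $\int_{G\cap(0,1]}dz/z<\infty$. For $z\in(0,1]$ outside $G$ and outside the null set where $u\ne u^*$, one has $\rho(y_z)\le\exp(1-u^*(0))$. The substitution $\mu=z^{-k}$ multiplies logarithmic measure by $k$, so \eqref{eq:scale} gives the upper bound.
\end{proof}

\begin{example}
Nonzero exceptional gains do occur. Let $c$ generate $\dot y=u-y^2$, $y(0)=0$, and let $f_d(z)=z^2$. Then $P=x_1$, and Theorem~\ref{th:gain} applies. At $\mu=1$ the feedback cancels the nonlinearity, and $c\fb d=x_1$.
\end{example}

\section{Global Convergence under Time-Varying Gain}\label{se:varying}

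Consider now the law $u=v+\kappa(t)f_d(y)$, with $v$ and $\kappa$ both regarded as inputs. The closed loop is a series over $Y=\{x_0,x_1,x_2\}$, where $x_2$ stands for $\kappa$. For $c$ over $X=\{x_0,x_1\}$ and $h$ over $Y$, define $c\diamond h$ in the same way as $c\mc h_\delta$, except that
\[
\phi_h(x_1)(e)=x_1e+x_2(h\sh e).
\]
The closed-loop series is the solution of
\begin{equation}\label{eq:varying}
y=c\diamond(d\wf y).
\end{equation}
It exists and is unique by induction on word length. Substituting $x_0$ for $x_2$ recovers the equation for $c\fb d$, and this substitution causes no cancellation when the data are nonnegative. So Theorem~\ref{th:VG} shows that $y$ is locally convergent when $c$ is locally convergent and $d$ is entire.

The proof of Lemma~\ref{le:closure} applies with $d\gamma_2$ in place of $d\gamma_0$ in the integral defining $\Psi_h$. In particular, $c\mapsto c\diamond h$ preserves shuffle products of polynomials when $h$ is a polynomial. It then does so for all series, since each coefficient involves only finitely many data. Hence $h=d\wf y$ satisfies $h=p\diamond h$ with $p=d\wf c$, and \eqref{eq:equiv} still holds.

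\begin{theorem}\label{th:varying}
Let $c\in\Sinf^\ell$ be a series over $\{x_0,x_1\}$, and let $d$ be entire. The solution of \eqref{eq:varying} is globally convergent if and only if $\deg(d\wf c)\le1$.
\end{theorem}

\begin{proof}
Sufficiency is proved as in Lemma~\ref{le:affine}, with $x_0^ix_2$ in place of $x_0^{i+1}$. For necessity, suppose $h\in\Sinf$ and $\deg p\ge2$.

\smallskip\noindent\emph{Step 1: two identities.}
For every series $e$ over $X$, the definition gives
\[
x_l^{-1}(e\diamond h)=(x_l^{-1}e)\diamond h\quad(l=0,1),\qquad
x_2^{-1}(e\diamond h)=h\sh x_1^{-1}(e\diamond h).
\]
In particular, $h=p\diamond h$ agrees with $p$ on $X^*$. Some word in the support of $p$ has a prefix $x_0^ix_1x_0^jx_1$. Put $q=(x_0^ix_1)^{-1}h$ and $g=(x_0^jx_1)^{-1}q$. Then $g\ne0$, and
\begin{equation}\label{eq:two}
h\sh q=(x_0^ix_2)^{-1}h,\qquad h\sh g=(x_0^jx_2)^{-1}q.
\end{equation}
Only these identities and the definitions of $q$ and $g$ are used below, and they persist under restarting. Since $h\sh g\ne0$, there is a path on which neither $h$ nor $g$ vanishes. After restarting there, one may assume $(h,\emptyset)\ne0$ and $(g,\emptyset)\ne0$.

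Put $Q(R)=\sup_{L(\gamma)\le R}|q(\gamma)|$. The series $q$ is not constant, so Liouville's theorem applied to $z\mapsto q(z\gamma)$ shows that $Q(R)\to\infty$. There are arbitrarily large $R$ with
\begin{equation}\label{eq:borel}
Q((1+\Delta)R)\le2Q(R),\qquad\Delta=1/\log^2Q(R).
\end{equation}
Otherwise, iterating $R\mapsto(1+\Delta)R$ from a large value would at least double $Q$ at every step. The numbers $\Delta$ would be summable, and $Q$ would be unbounded on a bounded interval.

Let $R\ge1$ tend to infinity through values satisfying \eqref{eq:borel}, with $\Delta\le1$. Write $Q=Q(R)$ and $B_l=\{\gamma:L(\gamma)\le(1+l\Delta/4)R\}$. Constants $C$ are independent of $R$.

\smallskip\noindent\emph{Step 2: an upper bound for $h$.}
Both $g$ and $h\sh g$ are left shifts of $q$. By \eqref{eq:cauchy} and \eqref{eq:borel}, they are bounded by $Q^2$ on $B_3$ for large $R$. Let $\gamma\in B_2$. Then $z\gamma\in B_3$ for $|z|\le1+\Delta/8$. On the boundary of this disc, Jensen's inequality bounds the mean of $\log^+(1/|g(z\gamma)|)$ by $2\log Q+C$. Since
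\[
\log^+|h|\le\log^+|hg|+\log^+(1/|g|),
\]
the mean of $\log^+|h(z\gamma)|$ is at most $4\log Q+C$. The Poisson kernel of the disc at $z=1$ is at most $17/\Delta$. Therefore
\begin{equation}\label{eq:upper}
\log|h|\le C\log^3Q\quad\text{on }B_2.
\end{equation}

\smallskip\noindent\emph{Step 3: $h$ is too small where $q$ is large.}
Choose $\gamma\in B_0$ with $|q(\gamma)|\ge Q/2$. For $0\le r\le\Delta/24$ define
\[
V(r)=\{(z\gamma)*\beta:\ |z|=1,\ |z-1|\le\Delta/24,\ L(\beta)\le r\}\subset B_2.
\]
By \eqref{eq:borel} and Cauchy's estimate, $|\partial_zq(z\gamma)|\le2Q/\Delta$ for $|z|\le1$. By \eqref{eq:cauchy}, $|x_l^{-1}q|\le4Q/\Delta$ on $B_2$ for each letter. Along a path, \eqref{eq:rules} gives $dq=\sum_l(x_l^{-1}q)\,d\gamma_l$. So on $V(\Delta/24)$ the value of $q$ differs from $q(\gamma)$ by at most $2Q/24+4Q/24$. Hence $|q|\ge Q/4$ there.

Put $S(r)=\sup_{V(r)}|h|$, $k=i+1$ and $\omega=k(8/Q)^{1/k}$. The first identity in \eqref{eq:two}, together with \eqref{eq:cauchy}, gives
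\[
S(r)\le\frac4Q\Big(\frac k\omega\Big)^kS(r+\omega)=\frac12S(r+\omega),\qquad r+\omega\le\Delta/24.
\]
Let $J=\lfloor\Delta/(24\omega)\rfloor$. Iterating and using \eqref{eq:upper} yields $\log S(0)\le C\log^3Q-J\log2$.

The arc $|z-1|\le\Delta/24$ makes up at least the fraction $\Delta/(24\pi)$ of the unit circle, and \eqref{eq:upper} holds on the remainder. The mean value inequality for the subharmonic function $\log|h(z\gamma)|$ gives
\[
\log|(h,\emptyset)|\le C\log^3Q-\frac{\Delta J\log2}{24\pi}.
\]
The product $\Delta J$ has order $Q^{1/k}/\log^4Q$. The right side therefore tends to $-\infty$, which contradicts $(h,\emptyset)\ne0$.
\end{proof}

\section{Conclusions}

For a globally convergent single-input finite Volterra plant, static feedback preserves global convergence exactly when the loop is affine. This was proved for polynomial laws with any number of outputs and for entire laws with one output. Under the leading-term hypothesis of Theorem~\ref{th:gain}, it gives a finite radius for all constant gains outside a polar set, and the order of the radius for most large gains. When the gain is an input, the affine criterion holds for every globally convergent single-input plant and every entire law.

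It is not proved here that the criterion holds for an arbitrary globally convergent single-input plant at one prescribed constant gain. This question remains open for general plants of infinite Volterra degree, and for nonpolynomial laws of several outputs. With several inputs the criterion fails, by Example~\ref{ex:mimo}.

\end{document}
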